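# What Two-Stage Adaptive Simultaneous Diagonalization Computes in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Chatterjee–Roychowdhury scheme diagonalizes a matrix pair (A, B) online by feeding an adaptive estimate of $A^{-1/2}$ to an adaptive eigenvector algorithm. We ask what it computes when both gains are constant and the dimension d is large. The data are two independent Gaussian streams, A has bounded condition number, and B − A is nonnegative definite of fixed rank, with separated signal strengths. The first gain is $s/\mathrm{tr}A^{1/2}$ with s ≤ 0.7. The second stage is the Oja–Karhunen algorithm, started at random, with gain γ = o(1/d). We prove that the output still diagonalizes both matrices in the limit, but with the wrong eigenvalues. Each generalized eigenvalue $1+\lambda_i$ is replaced by $1+(\nu_i-\gamma d)_+$, where $\nu_i$ is determined by a one-dimensional boundary value problem. If u < 1 solves $s=2ue^{-u/2}$, then $e^{-u}\lambda_i\le\nu_i\le\lambda_i$. These bounds are sharp and do not involve A. A weak signal is lost when γd reaches $\nu_i$. This is at most half the critical gain for exact whitening, however small s is.

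**Index Terms**—Adaptive generalized eigen-decomposition, interference cancellation, phase transition.

## 1 Introduction

Chatterjee and Roychowdhury [4] compute the generalized eigenvectors of two covariance matrices in two concurrent stages. Given samples $x_k$ and $y_k$ with covariances A and B, the first stage is

$$W_k=W_{k-1}+\eta\,(I-W_{k-1}x_kx_k^TW_{k-1}).\tag{1}$$

The second stage may be any adaptive eigenvector algorithm, applied to $\tilde y_k=W_{k-1}y_k$. They use Sanger's rule. We use the orthonormalized rule of Oja and Karhunen [10],

$$V_k=\mathrm{GS}\big[(I+\gamma\,\tilde y_k\tilde y_k^T)V_{k-1}\big],\qquad \Phi_k=W_kV_k,\tag{2}$$

where GS is Gram–Schmidt orthonormalization of the columns. The convergence theory of [4] is for fixed d and decreasing gains.

### 1.1 Need for a High-Dimensional Analysis

A receiver that must follow changing interference cannot let η vanish. To forget old data within O(d) samples it needs η of order 1/d, and then $W_k$ fluctuates by an amount that does not shrink with d.

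These fluctuations look harmless. Any steady state of (1) satisfies $E[WAW]=I$, so the data are whitened correctly on average, and a slow second stage should average the fluctuations away. We ask whether it then finds the right eigenvectors. It does not, and we determine what it finds.

### 1.2 Example of Signal Detection

Let A describe interference plus noise, and let $B=A+ff^T$ include one desired signal. The signal to interference plus noise ratio (SINR) of a weight vector φ is $(f^T\phi)^2/\phi^TA\phi$. Its maximum is $\lambda=f^TA^{-1}f$. Under the assumptions of Sections 2 and 3, we show that (1)–(2) attains

$$\mathrm{SINR}=\big(f^T\bar W^2f-\gamma d\big)_++o(\lambda).\tag{3}$$

Here $\bar W$ is a deterministic function of A with $e^{-u}A^{-1}\preceq\bar W^2\preceq A^{-1}$.

### 1.3 State of the Art

For the batch method, the SINR loss is classical [11], and the high-dimensional detection threshold is known [9]. For streaming data, Gen-Oja [3] has global error bounds, but they do not give exact limits when d grows. Godichon-Baggioni, Lu and Portier [6] analyze a truncated form of (1) in fixed dimension, and leave the effect of dimension for future work.

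The closest results concern the second stage alone. With exact whitening and an informative start, Wang and Lu [14] found that the squared overlap of Oja's algorithm with the signal tends to

$$\frac{(2\lambda-\gamma d)_+}{\lambda(2+\gamma d)}.\tag{4}$$

Random starts are treated in [1], [5], [7]. Vakili and Hassibi [12] study limiting spectra of random Riccati recursions. We know of no exact high-dimensional result for the two stages together.

### 1.4 Method of Proof

We view (1) as a Kalman filter that adjusts its own noise level, and analyze it by the leave-one-out method [2]. We then remove the fast fluctuations from (2) with a perturbed test function [8]. The random start is handled by comparing volumes under a matrix product, in the spirit of [1], [7].

Section 2 treats the first stage and Section 3 the complete algorithm. Section 4 returns to signal detection, and Section 5 concludes.

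## 2 Steady State of the $A^{-1/2}$ Algorithm

We let d → ∞ with M and s fixed, and make the following assumptions.

**ASSUMPTION (A1).** *The $x_k$ are independent N(0, A), and the eigenvalues $a_1,\dots,a_d$ of A lie in [1/M, M].*

**ASSUMPTION (A2).** *$W_0=0$ and $\eta=s/\mathrm{tr}A^{1/2}$, where 0 < s ≤ 0.7.*

An event holds *with high probability* (w.h.p.) if its complement has probability smaller than every power of 1/d. Time indices are bounded by a fixed power of d, so such events hold simultaneously at all times. The letters C and c denote positive constants. We use three standard facts [13], where ξ is a standard Gaussian vector of dimension O(d) and ε > 0 is fixed.

- If $\|R\|=O(1/d)$, then $|\xi^TR\xi-\mathrm{tr}R|\le\varepsilon$ w.h.p.
- An $O(d^{-1/2})$-Lipschitz function of ξ is w.h.p. within ε of its median.
- A standard Gaussian d × 2d matrix has all singular values of order $\sqrt d$ w.h.p.

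The proof has three steps:

1) solve a deterministic equation for the steady state;
2) show that it describes a Kalman filter with constant noise level; and
3) show that (1) settles on one such level.

**DEFINITIONS.** For a positive function κ on [0, ∞) and a > 0, let $g_a(\sigma)$ be the diagonal of the Green function of $-d^2/d\sigma^2+a\kappa(\sigma)$, with a Neumann condition at 0. For q ∈ J = [0.09, 1], the *profile equation* is

$$\frac1{\kappa(\sigma)}=q+\eta\sum_{i=1}^d a_i\,g_{a_i}(\sigma).\tag{5}$$

We also put

$$\beta=\frac s4+\sqrt{\frac{s^2}{16}+q},\qquad \pi(q)=\beta^2e^{s/(2\beta)}.$$

**LEMMA 1.** *Equation (5) has a unique solution with 1/4 ≤ κ ≤ 1/q. It is nondecreasing, with $\kappa(0)=1/\pi(q)$ and $\kappa(\infty)=\beta^{-2}$.*

*Proof.* Write ψ for the sum on the right of (5), including the factor η. If κ ≥ 1/4, then $g_a\le2/\sqrt a$, so ψ ≤ 2s ≤ 1.4. Thus the map κ ↦ 1/(q + ψ) preserves the stated range.

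Each $g_a$ is decreasing in κ, and multiplying κ by θ ≥ 1 divides $g_a$ by at most θ. The map is therefore a contraction for the distance $\sup|\log(\kappa_1/\kappa_2)|$, with ratio at most 1.4/1.49 < 0.94.

Let $m_-$ and $-m_+$ be the logarithmic derivatives of the Neumann solution and the decaying solution of $h''=a\kappa h$. Then $g_a=1/(m_-+m_+)$ and $g_a'=(m_--m_+)g_a$. If κ is nondecreasing, then $m_-\le\sqrt{a\kappa}\le m_+$, so $g_a'\le0$. Iterating from a constant shows that the solution is nondecreasing.

At infinity, $g_a\to1/(2\sqrt{a\kappa(\infty)})$ and $g_a'\to0$. Substitution in (5) gives $\kappa(\infty)=\beta^{-2}$.

Finally, $g_a'(0)=-1$ and $2g_ag_a''=g_a'^2-1+4a\kappa g_a^2$. Hence $H_a=(1-g_a'^2)/(4g_a)$ vanishes at 0 and satisfies $H_a'=-a\kappa g_a'$. By (5), $\eta\sum_iH_{a_i}'=(\log\kappa)'$. Integrating over [0, ∞) gives $\log(\kappa(\infty)/\kappa(0))=s/(2\beta)$. ∎

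Let u < 1 solve $s=2ue^{-u/2}$, and put $q_*=(1-u)e^{-u}$. At $q=q_*$ we have $\beta=e^{-u/2}$ and π = 1, so κ rises from 1 to $e^u$. For this profile define

$$w(a)=g_a(0),\qquad \bar W=w(A).\tag{6}$$

Now put $z_k=\sqrt\eta\,x_k$, and extend the independent samples to k ≤ 0. For a sequence $\mathbf q=(q_k)$ in J, let $W_{m,n}[\mathbf q]$ be the result of applying

$$W\mapsto W+\eta I-\frac{Wz_kz_k^TW}{q_k+z_k^TWz_k},\qquad k=m+1,\dots,n,\tag{7}$$

to W = 0. Algorithm (1) is the case $q_k=1-z_k^TW_{k-1}z_k$, as long as these numbers remain in J.

**LEMMA 2.** *Let A1–A2 hold. W.h.p., simultaneously for all sequences in J:*

1) *$0\preceq W_{m,n}[\mathbf q]\preceq CI$.*
2) *$W_{m,n}[\mathbf q]$ is increasing in $\mathbf q$, and $W_{m,n}[\theta\mathbf q]\preceq\theta W_{m,n}[\mathbf q]$ for θ ≥ 1.*
3) *If m′ ≤ m < n, then $0\preceq W_{m',n}[\mathbf q]-W_{m,n}[\mathbf q]\preceq CI/(\eta(n-m))$.*

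*Proof.* Completing one square at each step of (7) gives

$$p^TW_{m,n}[\mathbf q]\,p=\min_v\sum_{k=m+1}^n\big(q_kv_k^2+\eta|p_k|^2\big),\tag{8}$$

where $p_n=p$ and $p_{k-1}=p_k+v_kz_k$. This proves 2), and the lower bounds in 1) and 3).

If n − m < 2d, the choice v = 0 costs at most $C|p|^2$. Otherwise let Z contain the last 2d vectors $z_k$. On those indices take $v=-Z^T(ZZ^T)^{-1}p$, and take v = 0 elsewhere. This steers the path to zero at cost at most $C|p|^2$, which proves 1).

The optimal path in (8) therefore has an index i ∈ (m, n] with $|p_i|^2\le C|p|^2/(\eta(n-m))$. Follow this path back to i, and continue to m′ at cost at most $C|p_i|^2$. This proves 3). ∎

Let $e_1,\dots,e_d$ be orthonormal eigenvectors of A. A scalar in place of $\mathbf q$ denotes a constant sequence.

**LEMMA 3.** *Let A1–A2 hold, and fix q ∈ J and ε > 0. For each sufficiently large fixed T, with $N=\lfloor T/\eta\rfloor$, w.h.p.*

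$$|e_i^TW_{0,N}[q]\,e_i-g_{a_i}(0)|\le\varepsilon\quad\text{for all } i,$$

*where $g_a$ belongs to the solution of (5). Consequently $\eta\,\mathrm{tr}(AW_{0,N}[q])=\pi(q)-q+O(\varepsilon)$.*

*Proof.* Work in the basis $e_i$. Let $\theta_1=0,\theta_2,\dots$ be a random walk with N(0, ηI) steps. Observe $z_j^T\theta_j$ in noise of variance q, for j ≤ N. Given the $z_j$, the observations have covariance

$$\Gamma=qI+K\circ Z^TZ,\qquad K=\eta SS^T.$$

Here $Z=[z_1,\dots,z_N]$, ∘ is the entrywise product, and $S_{jl}=1$ for l < j and 0 otherwise. Let $\Sigma_j$ be the posterior covariance of $\theta_j$. By the Kalman recursion, $W_{0,N}[q]=\Sigma_{N+1}$. Put $\kappa_j=(\Gamma^{-1})_{jj}\le1/q$. Below, o(1) means smaller than any fixed constant, w.h.p., with T fixed.

*Removing an observation.* The number $1/\kappa_j$ is the variance of observation j given the others. It equals $q+z_j^T\Sigma_j'z_j$, where $\Sigma_j'\preceq TI$ is independent of $z_j$ and differs from $\Sigma_j$ by a matrix of rank one. Therefore

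$$1/\kappa_j=q+\eta\sum_ia_i(\Sigma_j)_{ii}+o(1).\tag{9}$$

*Removing a coordinate.* Let $Z_i$ be the diagonal matrix formed from row i of Z. Then $\Gamma_i=\Gamma-Z_iKZ_i\succeq qI$ is independent of $Z_i$. The normalized steps of coordinate i of the walk have posterior covariance

$$(I+\eta S^TZ_i\Gamma_i^{-1}Z_iS)^{-1}.$$

Each entry of $S^TZ_i\Gamma_i^{-1}Z_iS$ is a Gaussian quadratic form, and is within o(1) of its mean given $\Gamma_i$. Also,

$$\sum_j|(\Gamma_i^{-1})_{jj}-\kappa_j|=\mathrm{tr}(\Gamma_i^{-1}-\Gamma^{-1})\le q^{-2}\,\mathrm{tr}(Z_iKZ_i)=O(1).$$

We may thus replace $Z_i\Gamma_i^{-1}Z_i$ by $\mathrm{diag}(\eta a_i\kappa_j)$. Since ηN ≤ T, the posterior covariance changes by o(1) in operator norm.

After this replacement, $(\Sigma_j)_{ii}$ is the diagonal of a Green function on [0, ηN], evaluated at $\sigma_j=\eta(N+1-j)$. The potential has mass $\eta a_i\kappa_j$ at $\sigma_j$. The boundary conditions are Neumann at 0 and Dirichlet at the far end. Spreading each mass over an interval of length η, and moving that end to T, changes the Green function by O(η).

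By (9), the step function with values $\kappa_j$ solves (5) on [0, T] up to o(1). Evaluating this equation at its minimum shows that $\kappa_j\ge1/4$. The contraction of Lemma 1 applies on [0, T] too, so the step function is within o(1) of the exact solution there.

It remains to let T grow. The solutions on [0, T] and [0, ∞) are each within $C(0.94)^n$ of the nth iterate from a constant. For fixed n, the two iterates agree on bounded sets as T → ∞, because the Green functions decay exponentially at a rate depending only on M. This proves the first claim. The second follows from (5) at σ = 0. ∎

**THEOREM 1.** *Let A1–A2 hold.*

1) *The function $aw(a)^2$ is nondecreasing. It tends to $e^{-u}$ as a → 0 and to 1 as a → ∞. On [1/M, M] it is at most 1 − c, where c depends only on s and M.*
2) *W.h.p., $0\preceq W_k\preceq CI$.*
3) *For each ε > 0 there is T with the following property. Let k ≥ Td, and let v, v′ be unit vectors independent of the $x_j$ with j > k − Td. Then w.h.p. $|v^TRv'|\le\varepsilon$ for each of*

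$$R=W_k-\bar W,\qquad R=W_kAW_k-I,\qquad R=W_k(W_kAW_k-I)-\tfrac12\eta d\,I.$$

*Proof.* 1) Rescaling the variational formula for the Green function gives

$$\frac1{\sqrt a\,w(a)}=\min_{h(0)=1}\int_0^\infty\big(h'^2+\kappa(\sigma/\sqrt a)\,h^2\big)\,d\sigma.$$

The monotonicity and the limits follow because κ rises from 1 to $e^u$. Moreover, $\kappa'(0)=\eta\,\mathrm{tr}A\ge c$, and κ″ is bounded by the differential equation for $g_a$. So κ ≥ 1 + c on [1, ∞), which gives the strict bound.

2) Put $\chi(q)=1+q-\pi(q)$. Differentiation gives $\chi'(q)=1-e^{s/(2\beta)}$. Both π(1) and s/(2β) increase with s. At s = 0.7 we have π(1) < 1.901, and s/(2β) < 0.671 on J. Hence χ maps J into [0.099, 1], with −0.96 < χ′ < 0. Its fixed point is $q_*$.

Let $q_k=1-z_k^TW_{k-1}z_k$, and suppose that all earlier $q_j$ lie in J. Take N as in Lemma 3, with T large. Lemma 2 gives

$$0\preceq W_{k-1}\preceq W_{k-1-N,\,k-1}[1]+(C/T)I.$$

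By Lemma 3 and concentration of the quadratic form, $1\ge q_k\ge\chi(1)-\varepsilon>0.09$. By induction every $q_k$ lies in J, and Lemma 2 proves 2).

3) Suppose that $q_k\in[q_-,q_+]\subset J$ from some time on, with deterministic endpoints. The same comparison, now from both sides, shows that N + 1 steps later

$$\chi(q_+)-\varepsilon\le q_k\le\chi(q_-)+\varepsilon.$$

Since χ is a contraction, finitely many repetitions give $q_k=q_*+O(\varepsilon)$ after O(d) steps. By Lemma 2, after a further N steps,

$$\|W_k-W^\circ\|=O(\varepsilon),\qquad W^\circ=W_{k-N,\,k}[q_*].$$

In the notation of Lemma 3, $W^\circ=N\eta I-Z\Delta\Gamma^{-1}\Delta Z^T$, where $\Delta=\mathrm{diag}(K_{jj})$. Schur's inequality gives $\|K\circ X\|\le T\|X\|$, so $W^\circ$ is a Lipschitz function of Z on any set $\|Z\|\le C$. It is also bounded by T.

Let Q(W) be any of W, WAW and W(WAW − I). Gaussian concentration shows that $v^TQ(W_k)v'$ is w.h.p. within O(ε) of $v^TE[Q(W^\circ)]v'$. The mean $E[Q(W^\circ)]$ is diagonal in the basis $e_i$, because the law of the samples is invariant under sign changes of coordinates. It remains to identify the three diagonals.

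Lemma 3 identifies the first. For the others, write $W=W_{k-1}$. By (1), the increments of $e_i^TW_ke_i$ and $e_i^TW_k^2e_i$ have conditional means

$$-\eta\,e_i^T(WAW-I)e_i$$

and

$$-2\eta\,e_i^TW(WAW-I)e_i+\eta^2\,\mathrm{tr}(WAW)\,e_i^TWAWe_i+O(\eta^2).$$

Both quantities stay bounded, and their increments have conditional standard deviation O(η). Sum over $d^2$ steps and divide by $\eta d^2$. The totals and the martingale parts tend to zero in probability. The first identity gives $E[W^\circ AW^\circ]=I+O(\varepsilon)$. The second then gives $E[W^\circ(W^\circ AW^\circ-I)]=\frac12\eta d\,I+O(\varepsilon)$. ∎

## 3 Eigenvectors and Eigenvalues Found by the Complete Algorithm

**ASSUMPTION (A3).** *The $y_k$ are independent N(0, B) and independent of the $x_k$. Here $B=A+FF^T$, and F is d × r of fixed rank r. The start $V_0$ is a uniformly distributed orthonormal d × r frame, independent of the data.*

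Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $F^TA^{-1}F$. The leading eigenvalues of $A^{-1}B$ are then $1+\lambda_i$. Write

$$\bar WFF^T\bar W=\Psi\,\mathrm{diag}(\nu_1,\dots,\nu_r)\,\Psi^T,\qquad\Psi^T\Psi=I,$$

with the $\nu_i$ in decreasing order. Theorem 1 and the minimax principle give

$$e^{-u}\lambda_i\le\nu_i\le(1-c)\lambda_i.\tag{10}$$

**ASSUMPTION (A4).** *We have $\lambda_1\le M$, $\gamma\ge d^{-M}$ and γd → 0. Also $\gamma d/\lambda_1\to\rho<\infty$ and $\nu_i/\lambda_1\to\delta_i$, where $\delta_1>\dots>\delta_r>0$.*

Signals of fixed strength have ρ = 0. Weak signals, with $\lambda_1\to0$, may have any ρ. Put $D=\mathrm{diag}(\delta_i)$.

**LEMMA 4.** *Let A1–A4 hold, and fix τ, ε > 0. Let $U_m$ be an orthonormal d × j frame determined at time m, with j ≤ r, and let*

$$U_k=(1+\gamma)^{-1}(I+\gamma\tilde y_k\tilde y_k^T)U_{k-1}.$$

*W.h.p., for $t=\gamma\lambda_1(k-m)\le\tau$, the matrices $\Psi^TU_k$ and $U_k^TU_k$ are within ε of the solutions of*

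$$\dot X=(D+\tfrac12\rho I)X,\qquad \dot G=2X^TDX+3\rho G,\tag{11}$$

*with $X(0)=\Psi^TU_m$ and G(0) = I.*

*Proof.* By linearity and polarization we may take j = 1. Stop the process if $\|W_k\|$ exceeds the bound of Theorem 1, or if $|U_k|^2$ exceeds the largest value of G on [0, τ] by one. Put $\gamma_1=\gamma/(1+\gamma)$ and $\mu=\gamma_1/\eta$. Then μ → 0 and $\mu=O(\lambda_1)$.

First, U hardly moves in Td steps, for fixed T. Its increment is $\gamma_1(\tilde y_k\tilde y_k^T-I)U_{k-1}$. Over such a block, w.h.p.,

$$\sum(\tilde y_k^TU_{k-1})^2=O(d),\qquad\Big\|\sum\tilde y_k\tilde y_k^T\Big\|=O(d).$$

Both bounds hold because the $\tilde y_k$ are conditionally Gaussian with bounded covariance; the second also uses a net of the unit sphere. So U changes by O(γd) = o(1). We may therefore use $U_{k-1}$ as a test vector in part 3) of Theorem 1. The first O(d) steps, where that part is unavailable, contribute o(1).

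Next set $\tilde U_k=(I+\mu W_k)U_k=U_k+o(1)$. Write $W=W_{k-1}$, $U=U_{k-1}$ and $\tilde x_k=Wx_k$. Equation (1) gives the exact identity

$$\tilde U_k-\tilde U_{k-1}=\gamma_1(\tilde y_k\tilde y_k^T-\tilde x_k\tilde x_k^T)U+\gamma_1\mu W_k(\tilde y_k\tilde y_k^T-I)U.\tag{12}$$

Since $\|F\|^2\le M\lambda_1$, its conditional mean is

$$\gamma\,WFF^TWU+\gamma\mu\,W(WAW-I)U+o(\gamma\lambda_1).$$

By the Gaussian fourth-moment formula, the conditional mean of its squared length is

$$2\gamma^2\,\mathrm{tr}(WAW)\,U^TWAWU+o(\gamma\lambda_1).$$

The factor 2 comes from the two independent samples in (12).

Apply Theorem 1 with accuracy ε′. When tested against U or a column of Ψ, the conditional mean equals

$$\gamma\big(\bar WFF^T\bar W+\tfrac12\gamma d\,I\big)U$$

up to $O(\varepsilon'\gamma\lambda_1)$. The mean squared length equals $2\gamma^2d\,|U|^2$ to the same accuracy. Dividing by the time step $\gamma\lambda_1$ gives the drifts in (11) for $\Psi^T\tilde U_k$ and $|\tilde U_k|^2$.

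The increments of these two quantities have conditional $L^n$ norm O(γ) for every fixed n. There are at most $\tau/(\gamma\lambda_1)$ of them. By Burkholder's inequality, their martingale parts have maximal $L^n$ norm $O(\sqrt{\gamma/\lambda_1})=O(d^{-1/2})$, so they are o(1) w.h.p. Gronwall's inequality, with ε′ small, proves the approximation. It also shows that w.h.p. the process is not stopped. ∎

**THEOREM 2.** *Let A1–A4 hold. There is a constant $C_0$ such that, for each fixed L, the following hold in probability, uniformly over $C_0\log d/(\gamma\lambda_1)\le k\le d^L$:*

$$\Phi_k^TA\Phi_k=I+o(1),\tag{13}$$

$$\Phi_k^T(B-A)\Phi_k=\mathrm{diag}\big((\nu_i-\gamma d)_+\big)+o(\lambda_1).\tag{14}$$

*Up to the signs of the columns, $\Psi^TV_k=\mathrm{diag}\big((1-\gamma d/\nu_i)_+^{1/2}\big)+o(1)$.*

*Proof.* Fix j ≤ r, and let $V^{(j)}$ be the first j columns of $V_k$. Their span evolves by the linear recursion of Lemma 4. Thus $P^{(j)}=\Psi^TV^{(j)}V^{(j)T}\Psi$ follows $P=XG^{-1}X^T$ on every bounded interval of the time $t=\gamma\lambda_1k$. Solving (11) gives

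$$P(t)=e^{(D-\rho)t}X_0\,(I+X_0^T\Omega X_0)^{-1}X_0^Te^{(D-\rho)t},\qquad \Omega=2D\int_0^te^{2(D-\rho)t'}dt'.\tag{15}$$

It also gives

$$\frac d{dt}\log\det G=2\,\mathrm{tr}(DP)+3\rho j.\tag{16}$$

*Step 1: An upper bound.* From (15),

$$P(t)\preceq e^{2(D-\rho)t}\,\Omega^{-1}\longrightarrow P_*=\mathrm{diag}\big((1-\rho/\delta_i)_+\big).$$

We apply Lemma 4 afresh from every starting time. This shows that $P^{(j)}\preceq P_*+\varepsilon I$ at all times beyond a constant depending on ε.

*Step 2: An attracting region.* Suppose that $\delta_j>\rho$. Let $P_*^{(j)}$ retain the first j diagonal entries of $P_*$. Let ω(P) be the leading j × j minor of P, and put $\omega_*=\omega(P_*^{(j)})>0$.

If $\omega(P(0))\ge\omega_*/2$, the top j × j block $X_1$ of $X_0$ has a uniformly bounded inverse. Let $D_1$ be the corresponding block of D. In (15), change the basis of the frame by $X_1^{-1}e^{-(D_1-\rho)t}$. The outer factor then tends to $[I,0]^T$. The matrix being inverted tends to $D_1(D_1-\rho)^{-1}$, because $\delta_j$ exceeds ρ and all later $\delta_i$. Hence $P(t)\to P_*^{(j)}$ uniformly.

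Choose τ so that $P(t)$ is within ε of this limit for t ∈ [τ, 2τ], and apply Lemma 4 repeatedly. Once $\omega(P^{(j)})\ge\omega_*/2$, the matrix $P^{(j)}$ stays within 2ε of $P_*^{(j)}$ from τ time units later onward.

*Step 3: Entry from a random start.* Still suppose that $\delta_j>\rho$. Among matrices of rank at most j with $0\preceq P\preceq P_*$, the unique maximizer of tr(DP) is $P_*^{(j)}$. To see this, write $P=P_*^{1/2}RP_*^{1/2}$ with $0\preceq R\preceq I$, and apply Ky Fan's principle to $(D-\rho)_+$. By compactness there is c > 0 such that, for small ε, every nonnegative definite P of rank at most j with $P\preceq P_*+\varepsilon I$ and $\omega(P)\le\omega_*/2$ satisfies

$$\mathrm{tr}(DP)\le\mathrm{tr}(DP_*^{(j)})-c.$$

Let Π be the product of the linear updates up to time t, and put $\mathcal V(V)=\det(V^T\Pi^T\Pi V)$. Compare the random frame $V_0^{(j)}$ with the frame $\Psi^{(j)}$ formed by the first j columns of Ψ. The latter starts in the attracting region. Suppose that the former does not enter it by time t. Adding (16) over consecutive intervals, with ε small, gives

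$$\log\mathcal V(\Psi^{(j)})-\log\mathcal V(V_0^{(j)})\ge ct-C.\tag{17}$$

On the other hand, let Y contain the j leading right singular vectors of Π. The product of the corresponding squared singular values is the maximum of $\mathcal V$ over orthonormal frames. Therefore

$$\mathcal V(V_0^{(j)})\ge\mathcal V(\Psi^{(j)})\det(Y^TV_0^{(j)})^2.$$

Since Y is independent of $V_0$, the matrix $\sqrt d\,Y^TV_0^{(j)}$ converges in law to a standard Gaussian matrix. The squared determinant is thus at least $d^{-j-1}$ with probability tending to one. This contradicts (17) when t is a large enough multiple of log d.

*Step 4: The output.* Steps 2 and 3 give $P^{(j)}\to P_*^{(j)}$ whenever $\delta_j>\rho$. For the remaining j, Step 1 and the inequality $P^{(j)}\succeq P^{(j-1)}$ give $P^{(j)}\to P_*$. Taking successive differences proves the claim about $\Psi^TV_k$.

By the first part of the proof of Lemma 4, $V_k$ changes by o(1) in Td steps. So Theorem 1 applies to its columns. It gives (13), and also $F^TW_kV_k=F^T\bar WV_k+o(\sqrt{\lambda_1})$. This last identity yields (14). ∎

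When ρ = 0, the second stage therefore finds Ψ. The columns of $\bar W\Psi$ are generalized eigenvectors of the pencil $(\tilde A,\tilde A+B-A)$, where $\tilde A=\bar W^{-2}$. In this sense the algorithm solves the problem for a different interference matrix, which satisfies $A\preceq\tilde A\preceq e^uA$.

## 4 Consequences for Signal Detection

Take r = 1 and F = f, and drop the subscripts on λ and ν. Equations (13) and (14) give (3). The true eigenvector is proportional to $A^{-1}f$. Its squared direction cosine with $\Phi_k$, in the inner product defined by A, is therefore

$$(\nu-\gamma d)_+/\lambda+o(1).$$

### 4.1 Loss Due to the Whitening Stage

Let ρ = 0. The efficiency ν/λ is an average of the numbers $a_iw(a_i)^2$, with weights proportional to $(e_i^Tf)^2/a_i$. By (10), it stays bounded away from one however slow the second stage is.

The bounds $e^{-u}$ and 1 cannot be improved uniformly in A. Take A = diag(a, 1, …, 1), with f along the first axis. By the contraction in Lemma 1, the profile tends to that of A = I as d → ∞. By Theorem 1, the limiting efficiency approaches $e^{-u}$ as a → 0 and 1 as a → ∞. The loss is largest when the signal lies where the interference is weakest, which is the case that interference cancellation is meant to exploit.

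For A = I, equation (5) at σ = 0 gives $w(1)=(1-q_*)/s$. The table evaluates these formulas.

| s | Worst-case efficiency $e^{-u}$ | Efficiency for A = I |
|---|---|---|
| 0.1 | 0.950 | 0.975 |
| 0.4 | 0.800 | 0.899 |
| 0.7 | 0.647 | 0.821 |

For ρ = 0, the limiting loss is thus below 1.9 dB throughout the range of A2, whatever the fixed bound M on the spectrum.

### 4.2 Critical Gain of the Second Stage

For a weak signal, (4) gives the SINR $(\lambda-\gamma d/2)_+$ to leading order under exact whitening. The critical gain is then 2λ/d. With adaptive whitening it is ν/d, which tends to λ/d as s → 0.

A small s therefore removes the bias but not the factor of two. Identity (12) shows why. On the slow time scale, the first stage passes the sampling noise of the $x_k$ to the second stage in full, whatever the value of s.

## 5 Concluding Remarks

We determined the high-dimensional output of the two-stage algorithm from a random start. By (13) and (14), the output passes the test of simultaneous diagonalization even though its columns are not the generalized eigenvectors. The error has two sources: a distortion of A controlled by s alone, and a doubling of the noise in the second stage.

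The proofs require Gaussian data, a signal of fixed rank and a second gain of order o(1/d). The restriction s ≤ 0.7 comes from the contraction argument in Theorem 1, and we do not claim that it is necessary. Step 3 of Theorem 2 uses the linearity of (2) before orthonormalization, so it does not cover Sanger's rule. That case, and the case of two gains of the same order, remain open.
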